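\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Em}{\mathsf{E}}
\newcommand{\Om}{\mathsf{O}}
\newcommand{\Mm}{\mathsf{M}}
\newcommand{\Gm}{\mathsf{G}}

\title{Cooperative Routing Is Complete for Node-wise Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative graph neural networks counter over-squashing by letting nodes choose when to listen and when to broadcast, so that features reach their destinations unmixed. A general network could instead mix features and separate them many layers later. We show that this second strategy offers at most a polynomial advantage. Take any graph on $n$ nodes and perturb it, for example by deleting each edge with probability $0.01$. Suppose that a network of width $d$ and depth $L$, whose messages do not depend on the recipient, transports features between given pairs of nodes, as measured by its Jacobian. Then a network of width two and depth $\mathrm{poly}(d,L,\log n,1/\epsilon)$ serves all but $\epsilon n$ of the same pairs, using listen and broadcast gates only to swap features along edges. The proof exposes an obstruction to information flow that involves no bottleneck: on random graphs of average degree $\Delta$, serving $n/4$ pairs requires $dL=\tilde\Omega(\Delta^{1/5})$, even if all pairs are adjacent. The polynomial loss is necessary. On generically weighted complete graphs, the optimal depth for $n/4$ pairs at constant width is $\Theta(\sqrt n)$, whereas swapping needs $\Omega(n)$.
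\end{abstract}

\section{Introduction}

A message-passing graph neural network (GNN) adds up the messages arriving at a node and stores the result in a vector of fixed size. When many features must cross a graph at once, these sums can become too crowded to decode. This is known as \emph{over-squashing} \citep{alon21}. The cooperative GNNs (\textsc{Co-GNN}s) of \citet{cognn} address it by giving each node one of four actions per layer: listen, broadcast, both, or neither. The actions rewire the graph dynamically, and Finkelshtein et al.\ show that they can carry features to a target without loss, one path at a time.

\paragraph{Motivation.}
That result shows that rewiring is one way to transport information. It does not say how good a way it is. Routing keeps features apart, so it may force most nodes to stay silent. A deep network could let every node speak and cancel the interference later, using other paths or feedback. If this were far more efficient, dynamic rewiring would be the wrong design principle. We therefore ask: \emph{can every efficient long-range network be replaced by efficient rewiring?}

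\paragraph{Approach.}
We consider all networks in which a node sends the same message to each neighbor and incoming messages are summed. The local functions may differ between nodes and may be chosen with full knowledge of the graph and the task. Specially structured graphs permit exact cancellations, as in the Fourier transform, so we perturb an arbitrary graph at random. We then extract routes from the forward and backward passes of the network. These routes cannot interfere much, because otherwise the parameters of the network would predict too many random edges.

\paragraph{Contributions.}
\begin{itemize}
\item We define \emph{cooperative routing}, in which listen and broadcast gates swap features along matchings (Section~\ref{sec:routing}).
\item We prove that on every perturbed graph it simulates every node-wise network on all but $\epsilon n$ pairs, with polynomial overhead. If the network has bounded weights, the four discrete \textsc{Co-GNN} actions suffice (Section~\ref{sec:complete}).
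\item We derive a lower bound, polynomial in the degree, on unweighted random graphs. It holds at every depth and separates node-wise from edge-wise actions (Section~\ref{sec:random}).
\item We determine the optimal depth at constant width on generically weighted complete graphs, where mixing is quadratically faster than routing (Section~\ref{sec:sharp}).
\end{itemize}
Complete proofs are given in Appendix~\ref{app}.

\section{Background}

\paragraph{Perturbed Graphs.}
A graph on a set $V$ of $n\ge5$ nodes is a symmetric matrix $A$ with zero diagonal and entries in $[-1,1]$. Fix a simple \emph{host graph} $H$ on $V$. A random graph $A$ is an \emph{$\eta$-perturbation of $H$} if it vanishes outside $H$, its entries on the edges of $H$ are independent, and each edge $e$ has a threshold $a_e$ with
\[
\mathbb P(A_e\le a_e-1/n)\ge\eta,\qquad \mathbb P(A_e\ge a_e+1/n)\ge\eta .
\]
Deleting each edge of an unweighted graph with probability $\eta\le1/2$ is one example. Adding noise $\pm1/n$ to given edge weights is another. For $p\le 1/2$, the random graph $G(n,p)$ is a $p$-perturbation of the complete graph.

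\paragraph{Node-wise Networks.}
A \emph{node-wise network} of width $d$ and depth $L$ encodes each scalar input $x_v$ as $h_v^{(0)}\in\R^d$, computes
\[
b_v^{(\ell)}=\psi_v^{(\ell)}\big(h_v^{(\ell)}\big),\qquad
z_u^{(\ell)}=\sum_v A_{uv}\,b_v^{(\ell)},\qquad
h_u^{(\ell+1)}=\phi_u^{(\ell)}\big(h_u^{(\ell)},z_u^{(\ell)}\big)
\]
in $\R^d$ for $0\le\ell<L$, and decodes a scalar $y_u$ from $h_u^{(L)}$. All local maps are arbitrary and may depend on the node, the graph and the task. This covers GCN, GIN, sum and mean aggregation, and arbitrary identifiers or positional encodings. It also covers \textsc{Co-GNN}s built on these architectures, once the sampled actions are fixed. It does not cover softmax attention or max aggregation, which select messages edge by edge.

\paragraph{Long-range Tasks.}
A \emph{task} is a list of $k$ source--target pairs $(s_i,t_i)$ on $2k$ distinct nodes. Target $t_i$ should recover the feature of $s_i$. As in \citet{topping} and \citet{digiovanni}, we measure information flow by the Jacobian. A network \emph{solves the task with error $\delta$} if, at some input where its local maps are differentiable,
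\[
\|T-I\|\le\delta,\qquad\text{where } T=\big(\partial y_{t_i}/\partial x_{s_j}\big)_{i,j\le k}.
\]
In particular, a differentiable network with $y_{t_i}=x_{s_i}$ on an open set of inputs has error zero. A network that solves a task also solves each of its sub-tasks. Norms are Euclidean or operator norms, $\log$ has base two, and $c,C$ denote positive absolute constants.

\section{Related Work}

Over-squashing has been linked to curvature \citep{topping} and to commute time \citep{digiovanni}. Many remedies make the graph a better expander \citep{deac}; see \citet{attali} for a survey. Depth--width lower bounds are typically obtained by counting information across a small cut \citep{loukas,marcoccia}. \citet{grohe} compare recipient-dependent and recipient-independent messages in terms of logical expressivity. Our lower bounds are quantitative and do not rely on a small cut.

The closest result to our main theorem is due to \citet{hwz}. For $k$ equal-sized packets in a wired network, they show that arbitrary coding is at most $O(\log^2k)$ times faster than routing. In their model each edge carries its own message. Here messages are broadcast and superposed, so their routing schedules cannot in general be executed, and the main difficulty is to find routes that do not interfere.

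Broadcast and superposition are studied in wireless communication. Cancelling interference within one hop is a low-rank matrix completion problem \citep{jafar}, and our notion of a clean matching comes from that line of work. For random graphs this one-hop problem was analyzed by counting zero patterns of polynomials \citep{minrank}. Cancellation over two hops is called interference neutralization \citep{rankov}. \citet{issa} determine its power for linear schemes with two pairs and two relays. We are not aware of an earlier comparison with routing that covers arbitrary topologies, arbitrarily many hops and feedback.

\section{Cooperative Routing}\label{sec:routing}

A \emph{gated layer} has two matrices $\Theta_s,\Theta_n$ shared by all nodes. Each node $u$ has a scalar listen gain $\alpha_u$ and a scalar broadcast gain $\beta_u$, and is updated by
\[
h_u\ \leftarrow\ \Theta_s h_u+\Theta_n\,\alpha_u\sum_v A_{uv}\,\beta_v\,h_v .
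\]
The four choices $(\alpha_u,\beta_u)\in\{0,1\}^2$ are the actions of a \textsc{Co-GNN} with a linear, sum-aggregating environment network. One gated layer replaces $A$ by the entrywise product $A\circ\alpha\beta^\top$. Accumulating $r$ layers gives a mask of rank at most $r$.

Let $F$ be a set of node-disjoint arcs, identified with the matrix having $F_{uv}=1$ for each arc $v\to u$ and zeros elsewhere. We call $F$ a \emph{clean matching of cost $r$ and leak $\zeta$} if there are gain vectors $\alpha^1,\beta^1,\dots,\alpha^r,\beta^r\in\R^V$ with
\[
\Big\|A\circ\sum_{j=1}^r\alpha^j(\beta^j)^\top-F\Big\|\le\zeta .
\]
For example, an induced matching of an unweighted graph has cost one and leak zero: the tails broadcast, the heads listen, and all other nodes isolate.

A \emph{schedule} is a sequence of clean matchings. Its cost is the sum of their costs, and its leak is the largest of their leaks. It \emph{realizes} the permutation of $V$ obtained by swapping the ends of all arcs in each matching in turn. This is the routing model of \citet{acg}, with each matching charged for the effort of isolating it.

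\begin{proposition}\label{prop:run}
Consider a schedule of cost $R$ and leak $\zeta$, with $14R\zeta\le1$. Its permutation is computed, up to error $28R\zeta$ in operator norm, by $4R$ gated layers of width two. If $\zeta>0$ and all gains have absolute value at most $\Gamma\ge2$, the same holds for $O(R\log^2(n\Gamma/\zeta))$ layers whose gains lie in $\{0,1\}$.
\end{proposition}

Up to the leak, every node holds exactly one original feature after each swap. A mixture of features is never passed on to be decoded elsewhere.

\section{The Power of Cooperative Routing}

We compare cooperative routing with general node-wise networks on arbitrary perturbed graphs, on random graphs, and on complete graphs.

\subsection{Completeness on Every Perturbed Graph}\label{sec:complete}

By Proposition~\ref{prop:run}, every cheap schedule gives a small node-wise network. \emph{Does every small network give a cheap schedule?}

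\begin{theorem}\label{thm:main}
Let $A$ be an $\eta$-perturbation of any host graph. With probability at least $1-n^{-n}$, the following holds for all tasks, all $\epsilon\in(0,1)$ and all $\delta\in[0,1/4]$. If a node-wise network of width $d$ and depth $L$ solves the task with error $\delta$, then some schedule of leak at most $4n^6\delta$ and cost at most
\[
R=C\left(\frac{dL\log n}{\epsilon\eta}\right)^{26}
\]
swaps $s_i$ with $t_i$ for all but at most $\epsilon n$ indices $i$, and fixes every other node.
\end{theorem}

The network may be chosen after the perturbation, and its weights may be arbitrary real numbers. An exact network gives an exact schedule. Up to the stated losses, the least depth and width that a task requires are therefore determined by a routing problem that does not refer to any architecture.

The proof pairs the message of a node $v$ with the back-propagated gradient at its neighbor $u$. This pairing is a conserved current from sources to targets, so it is supported on paths. We select many short paths, each with an input and an output direction that activate this path and none of the others. If two selected paths interfere, the correctness of the network imposes an equation on the edges between them. A network has $O(nd^2L)$ local derivatives, and on random edges it can satisfy only $\tilde O(nd^2L/\eta)$ such equations. Hence many of the paths do not interfere at all. These paths may join the wrong sources and targets, and a cut-matching argument combines them into routes for the right ones.

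For networks with bounded weights, real-valued gains can be avoided.

\begin{corollary}\label{cor:hard}
In Theorem~\ref{thm:main}, suppose also that the partial derivatives of the local maps are at most $\Lambda\ge2$ in absolute value, and that $0<56Rn^6\delta\le1$. Then a \textsc{Co-GNN} with prescribed discrete actions and a linear environment network of width two computes the same permutation with error $O(Rn^6\delta)$, in depth $O\big(R\,(L\log(nd\Lambda)+\log(1/\delta))^2\big)$.
\end{corollary}

The perturbation cannot be omitted. Let $V=\mathbb F_2^m$ and $W_{uv}=(-1)^{u\cdot v}$, and let $A$ be $W$ without its diagonal. For $a\ne0$, the matrix $n^{-1}W\operatorname{diag}((-1)^{a\cdot u})W$ swaps every $v$ with $v+a$. Nodes can supply the diagonal terms themselves, so two layers of width one serve $n/2$ pairs. On the other hand, the mask of a clean matching with leak below $1/n$ is nonsingular on its heads and tails. Its cost is thus at least its number of arcs, and serving $k$ pairs by such matchings costs at least $k$.

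\subsection{Over-squashing without a Bottleneck}\label{sec:random}

Dense random graphs have small diameter and nearly optimal spectral expansion. \emph{Does this protect them from over-squashing?}

\begin{theorem}\label{thm:random}
Let $A\sim G(n,p)$ with $0<p\le1/2$, and put $\Delta=pn$. With probability at least $1-n^{-n}$, every node-wise network that solves any task of at least $n/4$ pairs with error at most $n^{-7}$ satisfies
\[
d^5L^4\ \ge\ c\,\Delta/\log^3 n .
\]
\end{theorem}

The bound applies even when the pairs are edges of the graph. Such a task takes one layer of width one if actions can be chosen per edge, an extension suggested by \citet{cognn}.

It also shows that denser expanders can be much worse computational graphs. On a regular expander of constant degree, every permutation is a product of swaps along $O(\log^2n)$ matchings \citep{acg}. Each matching splits into $O(1)$ induced ones, so width two and depth $O(\log^2n)$ solve every task. On a random graph of degree $n^{0.1}$, every task of $n/4$ pairs needs $dL\ge n^{\Omega(1)}$.

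\subsection{How Much Can Mixing Gain?}\label{sec:sharp}

Theorem~\ref{thm:main} leaves room for a polynomial advantage of mixing over routing. This advantage is real, and on complete graphs we determine it.

\begin{theorem}\label{thm:sharp}
For almost every weighting $A$ of the complete graph and every task of $k$ pairs:
\begin{enumerate}
\item[(i)] a node-wise network of width two and depth $O(1+k/\sqrt n)$ solves it with error zero;
\item[(ii)] every node-wise network that solves it with error zero has $d^3L^2\ge k^2/(448n)$;
\item[(iii)] every schedule of leak zero that swaps all $k$ pairs has cost at least $k$.
\end{enumerate}
\end{theorem}

At any fixed width $d\ge2$, the best network thus delivers $\Theta(\sqrt n)$ features per layer, however deep it is. Part (i) is the neutralization scheme of \citet{rankov}; our contribution is the matching bound (ii). Taking $k\approx\sqrt n$ also shows that Theorem~\ref{thm:main} must allow some unserved pairs, since a few pairs can use all remaining nodes to cancel their interference.

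\section{Summary and Outlook}

We showed that on perturbed graphs, listening and broadcasting along clean matchings is, up to polynomial overhead, all that node-wise message passing can do to transport many features. The results have three limitations. They concern Jacobians with zero or inverse-polynomial error. They show that good actions exist, and do not show that an action network will learn them. Finally, the exponents in Theorems~\ref{thm:main} and~\ref{thm:random} are unlikely to be optimal. By Theorem~\ref{thm:sharp}, the best exponent of $dL$ in Theorem~\ref{thm:main} is at least two, and it would be interesting to know whether two is enough at constant width.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(1994)]{acg} N.~Alon, F.~R.~K. Chung, and R.~L. Graham. Routing permutations on graphs via matchings. \emph{SIAM J. Discrete Math.}, 1994.
\bibitem[Alon et~al.(2020)]{minrank} N.~Alon, I.~Balla, L.~Gishboliner, A.~Mond, and F.~Mousset. The minrank of random graphs over arbitrary fields. \emph{Israel J. Math.}, 2020.
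\bibitem[Alon and Yahav(2021)]{alon21} U.~Alon and E.~Yahav. On the bottleneck of graph neural networks and its practical implications. \emph{ICLR}, 2021.
\bibitem[Attali et~al.(2026)]{attali} H.~Attali, N.~Pernelle, D.~Buscaldi, and F.~D. Malliaros. Graph rewiring in GNNs to mitigate over-squashing and over-smoothing: A survey. arXiv:2605.00951, 2026.
\bibitem[Bang(1951)]{bang} T.~Bang. A solution of the ``plank problem''. \emph{Proc. Amer. Math. Soc.}, 1951.
\bibitem[Bresler et~al.(2014)]{bresler} G.~Bresler, D.~Cartwright, and D.~Tse. Feasibility of interference alignment for the MIMO interference channel. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem[Deac et~al.(2022)]{deac} A.~Deac, M.~Lackenby, and P.~Veli\v{c}kovi\'c. Expander graph propagation. \emph{Learning on Graphs}, 2022.
\bibitem[Decell(1965)]{decell} H.~P. Decell. An application of the Cayley--Hamilton theorem to generalized matrix inversion. \emph{SIAM Review}, 1965.
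\bibitem[Di~Giovanni et~al.(2023)]{digiovanni} F.~Di~Giovanni, L.~Giusti, F.~Barbero, G.~Luise, P.~Li\`o, and M.~Bronstein. On over-squashing in message passing neural networks: The impact of width, depth, and topology. \emph{ICML}, 2023.
\bibitem[Finkelshtein et~al.(2024)]{cognn} B.~Finkelshtein, X.~Huang, M.~Bronstein, and \.I.~\.I. Ceylan. Cooperative graph neural networks. \emph{ICML}, 2024. arXiv:2310.01267.
\bibitem[Grohe and Rosenbluth(2024)]{grohe} M.~Grohe and E.~Rosenbluth. Are targeted messages more effective? \emph{LICS}, 2024.
\bibitem[Haeupler et~al.(2020)]{hwz} B.~Haeupler, D.~Wajc, and G.~Zuzic. Network coding gaps for completion times of multiple unicasts. \emph{FOCS}, 2020. arXiv:1905.02805.
\bibitem[Issa et~al.(2013)]{issa} I.~Issa, S.~L. Fong, and A.~S. Avestimehr. Two-hop interference channels: Impact of linear schemes. arXiv:1309.0898, 2013.
\bibitem[Jafar(2014)]{jafar} S.~A. Jafar. Topological interference management through index coding. \emph{IEEE Trans. Inf. Theory}, 2014.
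\bibitem[Khandekar et~al.(2007)]{kkov} R.~Khandekar, S.~Khot, L.~Orecchia, and N.~Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
\bibitem[Khandekar et~al.(2009)]{krv} R.~Khandekar, S.~Rao, and U.~Vazirani. Graph partitioning using single commodity flows. \emph{J. ACM}, 2009.
\bibitem[Loukas(2020)]{loukas} A.~Loukas. What graph neural networks cannot learn: Depth vs width. \emph{ICLR}, 2020.
\bibitem[Marcoccia(2026)]{marcoccia} F.~Marcoccia. Escaping oversquashing: Addressable and support-aware global memory for message passing networks. arXiv:2608.02709, 2026.
\bibitem[Pollack and Roy(1993)]{pollack} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 1993.
\bibitem[Rankov and Wittneben(2007)]{rankov} B.~Rankov and A.~Wittneben. Spectral efficient protocols for half-duplex fading relay channels. \emph{IEEE J. Sel. Areas Commun.}, 2007.
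\bibitem[Topping et~al.(2022)]{topping} J.~Topping, F.~Di~Giovanni, B.~P. Chamberlain, X.~Dong, and M.~Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. \emph{ICLR}, 2022.
\bibitem[Warren(1968)]{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 1968.
\end{thebibliography}

\appendix
\section{Proofs of Technical Results}\label{app}

\subsection{Proof of Proposition~\ref{prop:run}}

\begin{proof}
Let $F$ be a clean matching of cost $r$, and put $Q=F+F^\top$. The swap along $F$ is $I+Q-Q^2$. Since $A$ is symmetric, the $r$ masks of $F$ and their transposes add up to an operator $\tilde Q$ with $\|\tilde Q-Q\|\le2\zeta$.

Each node holds a feature $h$ and an accumulator $a=0$. The first $2r$ layers add $\tilde Qh$ to $a$. The next $2r$ subtract $\tilde Qa$ from $h$, and the last of them also adds $a$ to $h$ and clears $a$. This applies $I+\tilde Q-\tilde Q^2$, which is within $6\zeta+4\zeta^2\le7\zeta$ of the swap. The total error is at most $(1+7\zeta)^R-1\le14R\zeta$.

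For the second claim, note that $r\le1/\zeta$. Rounding all gains to $B=O(\log(n\Gamma/\zeta))$ binary digits therefore at most doubles the leak. Each rounded gain vector is a combination of $2B$ vectors in $\{0,1\}^V$, with coefficients $\pm2^i$. Each rank-one mask is then a combination of $4B^2$ masks given by actions, and the coefficients are absorbed into $\Theta_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first linearize the network and then prove four lemmas. Throughout, $D=dL$, and the network solves a task of $k$ pairs with error $\delta\le1/4$.

\paragraph{Forward and Backward Signals.}
Replace every local map by its derivative. This preserves $T$ and gives a linear network with a vector $\theta$ of at most $5nd^2L$ weights. Stack the messages of $v$ over all layers into $b_v\in\R^D$, and its aggregates into $z_v\in\R^D$. We call the $D$ coordinates \emph{channels} and order them by layer. The matrix $A$ acts on $(\R^D)^V$ by $(Ab)_u=\sum_vA_{uv}b_v$.

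Give the sources an input $\xi\in\R^k$ and all other nodes input zero. The messages $b=b(\xi)$ and the outputs satisfy
\begin{equation}\label{eq:fwd}
b=\Em\xi+\Mm Ab,\qquad T\xi=\Om^\top Ab .
\end{equation}
Here $(\Em\xi)_{s_i}=\xi_i\sigma_i$ and $(\Om\mu)_{t_i}=\mu_i\rho_i$ for some $\sigma_i,\rho_i\in\R^D$, and both vanish at all other nodes. The operator $\Mm$ acts at each node $v$ by a strictly lower triangular matrix $\Mm_v$. The entries of $\Em,\Om,\Mm$ are integer polynomials of degree $O(L)$ in $\theta$. Since $\Mm A$ is nilpotent, \eqref{eq:fwd} determines $b$.

For $\mu\in\R^k$, the \emph{backward signal} $\lambda=\lambda(\mu)$ is the unique solution of the first equation in
\begin{equation}\label{eq:bwd}
\lambda=\Om\mu+\Mm^\top A\lambda,\qquad \Em^\top A\lambda=T^\top\mu .
\end{equation}
It is the gradient of the output $\sum_i\mu_iy_{t_i}$ with respect to the aggregates. The second equation follows from
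$\mu\cdot T\xi=(\lambda-\Mm^\top A\lambda)\cdot Ab=A\lambda\cdot(b-\Mm Ab)=A\lambda\cdot\Em\xi$.

The \emph{current} from $v$ to $u$ is the bilinear form
\[
f_{uv}(\mu,\xi)=A_{uv}\,\lambda_u(\mu)\cdot b_v(\xi).
\]
An edge $uv$ is \emph{live} on a subspace $X\subseteq\R^k$ if $f_{uv}$ or $f_{vu}$ has norm at least $1/(2n^2)$ on $X\times X$. A path is live if all its edges are. Paths are simple and have at least one edge. A path that is live on a subspace of $X$ is live on $X$.

\begin{lemma}\label{lem:live}
If $\dim X\ge k/2$, then some path from a source to a target, with at most $4nD/k$ nodes, is live on $X$.
\end{lemma}

\begin{proof}
We use a conservation law of the same kind as Tellegen's theorem for circuits. Let $Z\subseteq V$ contain all sources and no target. For $u\notin Z$ we have $b_u=\Mm_u(Ab)_u$, so \eqref{eq:bwd} gives
$\lambda_u\cdot(Ab)_u-(A\lambda)_u\cdot b_u=(\Om\mu)_u\cdot(Ab)_u$.
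Sum this over $u\notin Z$. Edges with both ends outside $Z$ cancel, which leaves
\[
\sum_{u\notin Z,\ v\in Z}(f_{uv}-f_{vu})(\mu,\xi)=\mu\cdot T\xi .
\]
There are at most $n^2/4$ terms, so the edges that are not live contribute a form of norm at most $1/4$ on $X\times X$. The contribution of the live edges is thus within $1/2$ of the inner product on $X$, and has rank at least $k/2$.

Let $V_i$ be the set of nodes at distance $i$ from the sources along live edges. If $Z=V_0\cup\dots\cup V_i$ contains no target, then all live edges leaving $Z$ end in $V_{i+1}$. Those ending at one node contribute rank at most $2D$. Hence $|V_{i+1}|\ge k/(4D)$. Also $|V_0|=k$, so a target occurs in one of the first $4nD/k$ sets $V_i$.
\end{proof}

A family of paths $P_j$, together with unit vectors $\xi_j,\mu_j\in\R^k$, is \emph{separated} if
\begin{enumerate}
\item[(a)] $b_v(\xi_j)=\lambda_v(\mu_j)=0$ whenever $v\in P_i$ and $i\ne j$;
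\item[(b)] every edge of $P_j$ has an orientation $v\to u$ with $|f_{uv}(\mu_j,\xi_j)|\ge1/(2n^4)$.
\end{enumerate}
These conditions force the paths to be node-disjoint.

\begin{lemma}\label{lem:sep}
Let $\mathcal P_0$ be a set of paths with at most $q$ nodes each, which has a live member on every subspace of dimension at least $k/2$. Then there is a separated family of at least $k/(16q^2D\log n)$ members of $\mathcal P_0$.
\end{lemma}

\begin{proof}
Put $a=k/(4q\log n)$ and start with $\mathcal P=\mathcal P_0$. As long as there is a subspace of codimension at most $a$ on which fewer than half of the paths in $\mathcal P$ are live, keep only the live ones. Since $|\mathcal P_0|\le n^q$, there are at most $\lceil q\log n\rceil\le2q\log n$ steps. The subspaces used intersect in codimension at most $k/2$, and a path that is live on the intersection survives every step. So the final $\mathcal P$ is nonempty, and at least half of it is live on every subspace of codimension at most $a$.

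Draw $m=\lfloor a/(2qD)\rfloor+1$ paths $P_j$ independently and uniformly from $\mathcal P$. Let $X_j$ be the common kernel of the maps $b_v(\cdot)$ and $\lambda_v(\cdot)$ over all $v\in\bigcup_{i\neq j}P_i$. It has codimension at most $2qD(m-1)\le a$ and is independent of $P_j$. Hence, in some outcome, $P_j$ is live on $X_j$ for at least $m/2\ge k/(16q^2D\log n)$ indices $j$. We keep these indices. Any $\xi_j,\mu_j\in X_j$ satisfy (a).

For (b) we use the lemma of \citet{bang}: for $s\le n$ unit vectors $e_i$, some unit vector in their span has inner product at least $1/n$ in absolute value with each. Indeed, a signed sum $w=\sum_i\pm e_i$ of maximal norm has $|w\cdot e_i|\ge1$ and $\|w\|\le s$. For each edge of $P_j$, take a current of norm at least $1/(2n^2)$ and view it as an operator on $X_j$. Apply Bang's lemma to the top right singular vectors of these operators to choose $\xi_j$. Apply it again to the normalized images of $\xi_j$ to choose $\mu_j$.
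\end{proof}

Given a separated family, write $\alpha_v=\lambda_v(\mu_j)$ and $\beta_v=b_v(\xi_j)$ for $v\in P_j$. These vectors in $\R^D$ will become the gains. Two paths \emph{interfere} if some edge of the host graph $H$ between them has an orientation $v\to u$ with $|\alpha_u\cdot\beta_v|>2n\delta$. The next lemma is the only one that uses the perturbation.

\begin{lemma}\label{lem:few}
There is an absolute constant $C_0\ge1$ such that the following holds with probability at least $1-n^{-n}$, simultaneously for all tasks, networks and errors $\delta$. Every separated family has at most
\[
N=C_0\,nd^2L\log n/\eta
\]
interfering pairs. Consequently, a separated family of $m$ paths contains at least $m^2/(3N)$ paths of which no two interfere.
\end{lemma}

\begin{proof}
The second claim follows from the first by Tur\'an's theorem, since $m\le n\le N$. The first is trivial if $d^2L\ge n$. Otherwise fix $d$, $L$, the task, and the node sets of the paths, for which there are $n^{O(n)}$ choices. Let $U$ be the union of these sets. Write $A=A^0+A^1$, where $A^1$ consists of the entries joining different paths, and condition on $A^0$.

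We treat $\vartheta=(\theta,(\alpha_v,\beta_v)_{v\in U},\delta)$ as a vector of at most $\kappa=8nd^2L$ real variables. Let $\alpha^{(j)},\beta^{(j)}$ equal $\alpha,\beta$ on $P_j$ and zero elsewhere.

\textbf{Predicting the Interference.}
For each $j$, consider the following problem in unknowns $\xi\in\R^k$ and $b,w\in(\R^D)^V$, where $w$ is supported on $U$ and $z$ abbreviates $A^0b+w$:
\begin{equation}\label{eq:qp}
\text{minimize }\ \delta^2\|\xi\|^2+\|\Om^\top z-\xi\|^2
\quad\text{subject to}\quad b=\Em\xi+\Mm z,\qquad b=\beta^{(j)}\text{ on }U .
\end{equation}
This problem does not involve $A^1$. Its Lagrange conditions form a linear system of size $O(n^2)$, whose entries are polynomials of degree $O(n)$ in $\vartheta$. Take the solution given by the Moore--Penrose inverse, which is a minimizer whenever \eqref{eq:qp} is feasible. Using its component $w$, define $c_{ij}(\vartheta)=\alpha^{(i)}\cdot w$.

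Suppose now that $\vartheta$ comes from a network with error $\delta$ on $A$ and from a separated family. Then $(\xi_j,\,b(\xi_j),\,A^1b(\xi_j))$ is feasible and has value at most $2\delta^2$. So the minimizer $(\xi,b,w)$ also has value at most $2\delta^2$. Let $\lambda=\lambda(\mu_i)$ be the backward signal on $A$. By \eqref{eq:bwd} and the first constraint,
\[
\lambda\cdot z=\mu_i\cdot\Om^\top z+A\lambda\cdot(b-\Em\xi)=\lambda\cdot Ab+\mu_i\cdot(\Om^\top z-T\xi).
\]
The vector $z-Ab=w-A^1\beta^{(j)}$ is supported on $U$, where $\lambda$ equals $\alpha^{(i)}$ by (a). For $i\ne j$ we obtain
\begin{equation}\label{eq:predict}
\Big|c_{ij}(\vartheta)-\sum_{u\in P_i,\ v\in P_j}A_{uv}\,\alpha_u\cdot\beta_v\Big|
\le\|\Om^\top z-\xi\|+\delta\|\xi\|\le2\delta .
\end{equation}

\textbf{Counting the Predictions.}
We use two standard facts. First, $s\ge1$ real polynomials of degree at most $t\ge1$ in $\kappa$ variables have at most $(Cst)^\kappa$ sign vectors in $\{-,0,+\}^s$ \citep{warren,pollack}. Second, on real matrices of a fixed rank $r$, the Moore--Penrose inverse is a rational function of the entries, of degree at most $2r$ \citep{decell}.

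The signs of the polynomials $(\alpha_u\cdot\beta_v)^2-4n^2\delta^2$ determine which pairs of paths interfere. They also determine, by a fixed rule, one oriented host edge witnessing each such pair, which we call its \emph{pivot}. There are therefore $n^{O(\kappa)}$ possible sets of pivots. Fix one with more than $N$ elements. Fix also the ranks of the Lagrange systems, for which there are $n^{O(n)}$ choices, and condition on all entries of $A$ other than the pivots.

If $e$ is a pivot from $v\in P_j$ to $u\in P_i$, it is the only pivot occurring in \eqref{eq:predict}. Dividing by $\alpha_u\cdot\beta_v$ gives
\[
|A_e-g_e(\vartheta)|<1/n ,
\]
where $g_e$ is a fixed rational function of degree $n^{O(1)}$. The functions $g_e-a_e$ have $n^{O(\kappa)}$ sign vectors. If $g_e\le a_e$, the inequality excludes $A_e\ge a_e+1/n$. If $g_e>a_e$, it excludes $A_e\le a_e-1/n$. The pivot entries are independent, so they are compatible with a given sign vector with probability at most $(1-\eta)^N$.

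The total failure probability is at most $n^{O(\kappa)}e^{-\eta N}$ for each $d$ and $L$. For large $C_0$, the sum over $d,L<n$ is at most $n^{-n}$.
\end{proof}

From now on we assume the event of Lemma~\ref{lem:few}. A \emph{pairing} is a set of disjoint pairs, each consisting of a source and a target. They need not be pairs of the task.

\begin{lemma}\label{lem:exchange}
There is a pairing of size at least $c\eta k^6/(n^5D^8\log^3n)$ with the following property. For each subset of its pairs, the permutation that swaps exactly these pairs is realized by a schedule of cost at most $8nD^2/k$ and leak at most $4n^6\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:live}, we may apply Lemma~\ref{lem:sep} to the source--target paths with at most $q=\lfloor4nD/k\rfloor$ nodes. This gives a separated family of at least $k^3/(256n^2D^3\log n)$ paths. Lemma~\ref{lem:few} gives a subfamily of the claimed size without interference. Its endpoints form the pairing.

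Choose at most one edge from each path $P_i$ of this subfamily, and orient it $v_i\to u_i$ as in (b). Define a mask by
\begin{equation}\label{eq:mask}
W_{u_iv_j}=\frac{\alpha_{u_i}\cdot\beta_{v_j}}{f_{u_iv_i}(\mu_i,\xi_i)},
\end{equation}
with all other entries zero. It has rank at most $D$. The matrix $A\circ W$ equals one on the chosen arcs, and its other entries are at most $2n\delta\cdot2n^4$ in absolute value. So the arcs form a clean matching of cost $D$ and leak at most $4n^6\delta$.

On a path with consecutive edges $e_1,\dots,e_r$, swapping along
\begin{equation}\label{eq:sweep}
e_1,\dots,e_{r-1},e_r,e_{r-1},\dots,e_1
\end{equation}
exchanges the endpoints and fixes all other nodes. Doing this on all required paths in parallel takes at most $2q$ clean matchings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to deliver features to their own targets. We adapt the cut-matching game of \citet{krv}, with the entropy potential of \citet{kkov}.

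\textbf{Collecting Pairings.}
We construct pairings $\Pi_1,\Pi_2,\dots$, viewed as permutation matrices. After $j$ steps, let $p_u$ be row $u$ of the doubly stochastic matrix
$\frac{I+\Pi_j}{2}\cdots\frac{I+\Pi_1}{2}$.
It is the law of the endpoint of a random walk from $u$ that follows each of $\Pi_j,\dots,\Pi_1$ with probability $1/2$. Let $e_u=\sqrt{p_u}$, taken entrywise, which is a unit vector. Call a task pair $(s,t)$ \emph{far} if $e_s\cdot e_t\le1/2$. We stop when fewer than $\epsilon n/2$ pairs are far.

Otherwise, let $g$ be a standard Gaussian vector. For a far pair, write $e_t=\omega e_s+\sqrt{1-\omega^2}\,e'$, where $\omega\in[0,1/2]$ and $e'$ is a unit vector orthogonal to $e_s$. With probability above $0.007$ we have $g\cdot e_s\in[-1,0]$ and $g\cdot e'\ge2$, and then
\begin{equation}\label{eq:split}
g\cdot e_s\le0,\qquad g\cdot e_t\ge1 .
\end{equation}
So, with probability at least $0.004$, at least a $0.003$ fraction of the far pairs satisfy \eqref{eq:split}. By the Gaussian tail bound, except with probability $e^{-6}<0.004$,
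\[
|g\cdot(e_u-e_v)|^2\le(4\ln n+12)\,\|e_u-e_v\|^2\quad\text{for all }u,v.
\]
Fix $g$ with both properties. The far pairs satisfying \eqref{eq:split} form a sub-task of size $\Omega(\epsilon n)$, in which \emph{every} source $s$ and \emph{every} target $t$ satisfy $\|e_s-e_t\|^2=\Omega(1/\log n)$. Let $\Pi_{j+1}$ be the pairing that Lemma~\ref{lem:exchange} gives for this sub-task. It has $\Omega(\eta\epsilon^6n/(D^8\log^3n))$ pairs, and any subset of them can be swapped at cost $O(D^2/\epsilon)$.

For each pair $(s,t)$ of $\Pi_{j+1}$, both $p_s$ and $p_t$ are replaced by their average $\bar p$. The sum of their entropies, in nats, increases by
\[
\mathrm{KL}(p_s\|\bar p)+\mathrm{KL}(p_t\|\bar p)\ \ge\ \|e_s-\sqrt{\bar p}\|^2+\|e_t-\sqrt{\bar p}\|^2\ \ge\ \tfrac12\|e_s-e_t\|^2 .
\]
The total entropy of all rows lies between $0$ and $n\ln n$. Hence the construction stops after
$J=O\big(D^8\log^5n/(\eta\epsilon^6)\big)$ steps.

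\textbf{Choosing Routes.}
Let $(s,t)$ be a task pair that is not far. The Cauchy--Schwarz inequality gives
\[
\sum_w\min(p_s(w),p_t(w))\ge(e_s\cdot e_t)^2/2\ge1/8 .
\]
Draw a node $w$ with probability proportional to this minimum. Then draw a walk from $s$ and a walk from $t$, each conditioned to end at $w$. The first walk followed by the reverse of the second is a \emph{route} from $s$ to $t$. Its steps are taken, in order, from the list $\Pi_J,\dots,\Pi_1,\Pi_1,\dots,\Pi_J$. We do this independently for all such pairs.

The law of each half of a route is at most eight times the law of the unconditioned walk. Since the transition matrices are doubly stochastic, each node is visited by at most $8(2J+1)$ routes in expectation. Each route therefore shares a node with at most $8(2J+1)^2$ others in expectation. By Markov's inequality, there is an outcome in which at most $\epsilon n/2$ routes meet more than $16(2J+1)^2/\epsilon$ others. Discard these routes. Together with the far pairs, at most $\epsilon n$ pairs are lost.

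\textbf{Scheduling the Routes.}
Greedily partition the remaining routes into $O(J^2/\epsilon)$ classes of node-disjoint routes, and erase the loops of each route. For one class, go through the list of $2J$ pairings, and in each swap exactly the pairs that the routes of this class use at that position. Then go through the list backwards, omitting the last step of each route. As in \eqref{eq:sweep}, this exchanges the endpoints of every route in the class and fixes all other nodes.

Each class takes at most $4J$ applications of Lemma~\ref{lem:exchange}. The total cost is
\[
O\big(J^3D^2/\epsilon^2\big)=O\big(D^{26}\log^{15}n/(\eta^3\epsilon^{20})\big),
\]
and the leak is at most $4n^6\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hard}}

\begin{proof}
Each layer of the forward or backward pass multiplies the largest entry by at most $(nd\Lambda)^{O(1)}$. Since $\xi_j$ and $\mu_j$ are unit vectors, all entries of $\alpha_v$ and $\beta_v$ are at most $(nd\Lambda)^{O(L)}$ in absolute value. The denominators in \eqref{eq:mask} are at least $1/(2n^4)$ in absolute value. So Proposition~\ref{prop:run} applies with $\Gamma=(nd\Lambda)^{O(L)}$ and $\zeta=4n^6\delta$.
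\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
The host graph is complete and $\eta=p$. By Lemma~\ref{lem:live}, we may apply Lemma~\ref{lem:sep} to the set of single edges, with $q=2$. This gives a separated family of $m\ge k/(64D\log n)$ edges. By Lemma~\ref{lem:few}, at least $m^2/(3N)$ of them are free of mutual interference. Orient these edges $v_i\to u_i$ as in (b), and consider the matrix $(\alpha_{u_i}\cdot\beta_{v_j})_{i,j}$.

Its diagonal entries have absolute value at least $1/(2n^4)$. Every $u_iv_j$ is a host edge, so its other entries have absolute value at most $2n\delta\le2n^{-6}$. The matrix is strictly diagonally dominant, and hence nonsingular. Its rank is at most $D$, so $m^2\le3ND$. Substituting $k\ge n/4$ and $N=C_0nd^2L\log n/p$ gives $D^3d^2L\ge c\,pn/\log^3n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We assume that the $\binom n2$ weights are algebraically independent over $\mathbb Q$, which holds almost everywhere.

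\begin{proof}[Proof of (i) and (iii)]
Split the task into $O(1+k/\sqrt n)$ groups of at most $\lfloor\sqrt{n+1}\rfloor-1$ pairs. For a group of $m$ pairs, choose $m^2$ further nodes as relays. The sources broadcast in one layer. In the next, each relay $v$ broadcasts its aggregate multiplied by a gain $g_v$. The resulting transfer matrix has entries $\sum_vg_vA_{t_iv}A_{vs_j}$.

The determinant of this linear map of the gains is a nonzero polynomial in $A$. To see this, index the relays by $(i,j)$ and join relay $(i,j)$ only to $t_i$ and $s_j$. Hence some gains make the transfer matrix the identity. One register per node holds its input or output, and a second is used for relaying. This proves (i).

All off-diagonal weights are nonzero. The mask of a clean matching with leak zero is therefore diagonal and nonsingular on its heads and tails, so its cost is at least its number of arcs. Moving $2k$ features requires at least $k$ arcs, which proves (iii).
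\end{proof}

\begin{proof}[Proof of (ii)]
We show that the Jacobian is sensitive to more changes of $A$ than the weights can compensate. Dimension counts of this kind are used for one-hop interference alignment by \citet{bresler}.

If $D^2>k/16$, the bound is immediate. Otherwise put $r=k/(8D)$ and $g=\lfloor k/(16D)\rfloor$, so that $r\ge g+D$ and $g\ge k/(32D)$. We start from the system \eqref{eq:fwd}, with $T=I$.

\textbf{Removing Weak Channels.}
We maintain a system of the form \eqref{eq:fwd} and a subspace $X$ on which $T\xi=\xi$, starting with $X=\R^k$. For a subspace $Y$ of the channel space, let $\operatorname{rk}(Y)$ be the dimension of the span of the linear forms $\gamma\cdot b_v(\cdot)$ on $X$, over all $\gamma\in Y$ and $v\in V$.

Suppose that $\operatorname{rk}(Y)<r\dim Y$ for some $Y$. Replace $X$ by the common kernel of these forms. For inputs in the new $X$, all $b_v$ and all $z_v$ lie in $Y^\perp$. By Gaussian elimination, there are $\dim Y$ channels that, on $Y^\perp$, are fixed linear combinations of the earlier remaining channels. Delete these channels, and substitute the combinations into every $\Mm_v$ and $\rho_i$. The new system has the form \eqref{eq:fwd}, its matrices $\Mm_v$ are strictly lower triangular, and it has the same outputs on $X$. The substitution introduces at most $D\dim Y$ real coefficients.

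When no such $Y$ remains, we have $\operatorname{rk}(Y)\ge r\dim Y$ for all $Y$, and $X$ has codimension at most $rD=k/8$. Thus $\operatorname{rank}T\ge7k/8$ and $\operatorname{rank}(T-I)\le k/8$. The entries of $\Em,\Om,\Mm$ lie in a field $\mathbb F\subseteq\R$ of transcendence degree at most $5nd^2L+D^2$.

\textbf{Finding a Sensitive Direction.}
Adding a vector to the aggregates changes the output by its image under $\Gm=\Om^\top(I-A\Mm)^{-1}$. For $y\in\R^V$ and a channel vector $\gamma$, let $y\otimes\gamma$ have value $y_v\gamma$ at node $v$. We claim that the map $y\mapsto\Gm(y\otimes\gamma)$ has rank at least $7k/8$ for some $\gamma$.

At least $7k/8$ of the vectors $\rho_i$ are nonzero. Let $c_i$ be the last nonzero channel of $\rho_i$. Additions in later channels do not affect output $i$, and an addition in channel $c_i$ affects it only at the node $t_i$. Take $\gamma_c=\tau^c$ and divide row $i$ of the map by $\tau^{c_i}$. As $\tau\to\infty$, this row tends to a nonzero multiple of the indicator vector of $t_i$. The claim follows for large $\tau$, and we fix such a $\gamma$.

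\textbf{Choosing Test Inputs.}
Next we find $\varphi_1,\dots,\varphi_g\in\R^V$ such that the coordinates of the $g$ vectors $\sum_v\varphi_i(v)b_v(\xi)$ are linearly independent forms of $\xi\in X$. A dependence is a nonzero matrix $B$, with rows $B_1,\dots,B_g$, such that $\sum_{i,v}\varphi_i(v)\,B_i\cdot b_v(\cdot)=0$ on $X$.

If $B$ has rank $a$ and row space $Y$, this imposes $\operatorname{rk}(Y)\ge ar$ independent linear conditions on $(\varphi_i)_i$. The matrices of rank $a$ form a manifold of dimension at most $a(g+D-a)<ar$. So the tuples $(\varphi_i)_i$ that admit a dependence form a semialgebraic set of dimension less than $gn$, and we choose one outside it. There are then $\xi_1,\dots,\xi_g\in X$ with
\[
\sum_v\varphi_i(v)\,b_v(\xi_j)=\begin{cases}\gamma,&i=j,\\0,&i\ne j.\end{cases}
\]

\textbf{Varying the Graph.}
The derivative of $T\xi$ with respect to $A$, in a symmetric direction $\dot A$, is $\Gm\dot A\,b(\xi)$. Define the linear map
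\[
\Psi(\dot A)=\big(\Gm\dot A\,b(\xi_j)\bmod\operatorname{im}(T-I)\big)_{j\le g}.
\]
Let $K\subseteq\R^V$ be spanned by the individual channels of $b(\xi_1),\dots,b(\xi_g)$, so that $\dim K\le gD\le k/16$. For $y_1,\dots,y_g\in K^\perp$, the matrix $\dot A=\sum_i(y_i\varphi_i^\top+\varphi_iy_i^\top)$ satisfies $\dot A\,b(\xi_j)=y_j\otimes\gamma$. Hence $\Psi$ has rank at least $g(7k/8-k/16-k/8)\ge gk/2$. On matrices with zero diagonal, its rank is at least $gk/2-n$.

Let $\partial$ be any derivation of the field $\R$ that vanishes on $\mathbb F$. The entries of $T$ are polynomials in $A$ with coefficients in $\mathbb F$. Applying $\partial$ to $(T-I)\xi_j=0$ therefore gives
$\Gm(\partial A)\,b(\xi_j)=-(T-I)\,\partial\xi_j$, that is, $\Psi(\partial A)=0$.

After omitting at most $5nd^2L+D^2$ of the edge weights, the rest are algebraically independent over $\mathbb F$. In characteristic zero, arbitrary real values on an algebraically independent set extend to a derivation of $\R$ over $\mathbb F$. Thus, among symmetric matrices with zero diagonal, the kernel of $\Psi$ has codimension at most $5nd^2L+D^2$. Comparing the two bounds, and using $D^2\le n$, we get
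\[
\frac{k^2}{64D}\le\frac{gk}{2}\le n+5nd^2L+D^2\le7nd^2L ,
\]
which is the claimed inequality $k^2\le448\,nd^3L^2$.
\end{proof}

\end{document}
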